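# Misperceived Time Lags and the Capability Trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent credits each outcome to the action of the wrong period. Suppose that his prior has full support, and that he uses a nearly exact logit best reply with a small floor on every choice probability. We show that he almost surely settles on his cheapest action and concludes that his actions have no effect. This holds for every true state, every discount factor and any number of actions. It follows from a general theorem: the agent locks into any action that is dominant for the outcome he credits to it, even if outcomes depend on the entire history and are chosen by an adversary. As an application, a principal who observes effort with a one-period delay cannot sustain effort with any bonus scheme.

## 1 Introduction

We ask whether misperceiving a delay is enough to make a Bayesian abandon every investment that pays off with that delay. Repenning and Sterman (2002) describe organizations that cut back on improvement and come to regard the cuts as justified. They call this a *capability trap*.

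Motivated by such traps, Li and Pei (2020) study an agent whose outcome depends on his action $k^*$ periods ago, while he believes that the lag is $k'$. For an open set of true states, they construct finitely supported priors under which his action cycles and is rarely optimal. Their model does not produce the trap itself. Their agent learns the truth with positive probability, and if his action converges, then it converges to the optimal one.

We show that both conclusions are reversed after two changes to the model. First, the prior has full support, so the agent does not rule out that his actions are irrelevant. Second, his choices are slightly noisy. Every action has probability at least $\varepsilon$, and above this floor he follows a logit rule with a small noise parameter $\sigma$. An agent who knows the lag is almost efficient under these perturbations.

An agent who misperceives the lag locks into his cheapest action with probability one. This holds for every true state and every full-support prior, however small the cost differences are, once $\sigma$ is small enough. Theorem 1 proves more. The outcome process can be any function of the history. We only assume that one action is dominant when it is judged by its cost and by the single outcome that the agent credits to it.

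The steady state is easy to understand. If actions are independent over time, then the action of the wrong period does not predict the outcome. The first challenge is to show that the steady state is reached. While behavior changes, actions in nearby periods are correlated, so the agent's data do reveal the benefits of investing. This could sustain cycles. The second challenge is that the outcome process is arbitrary, so there is no limiting differential equation to analyze.

Our proof tracks the action whose record is growing at the fastest proportional rate, which we call the *leader*. Once the dominant action leads, it leads forever. To show that it eventually leads, we construct a bounded potential. The potential can fall while the dominant action is at the floor, but a comparison argument shows that every such loss is recovered by the end of the spell.

We apply the theorem to a principal who wants the agent to work and can pay bonuses at no cost. If she observes effort with a one-period delay, then the expected total effort she can induce above the floor is finite. When $\sigma=0$, she can keep the agent working forever with positive probability.

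Our paper belongs to the literature on misspecified learning. Esponda and Pouzo (2016, 2021) characterize steady states, and the former paper uses payoff perturbations to make behavior continuous in beliefs. Esponda, Pouzo and Yamamoto (2021) and Fudenberg, Lanzani and Strack (2021) study dynamics when outcomes depend only on current actions. The logic of our steady state is that of melioration (Herrnstein and Prelec, 1991). Our contribution is global convergence under unrestricted history dependence.

The closest dynamic results concern learners who use sample averages. Satpathy (2026) studies logit learners in finite Markov decision problems. He proves convergence with two valuation classes, and under further conditions on the feedback with more classes. He also constructs cycles with three classes. Douglas, Provost and Sundararajan (2026) show that persistently randomizing learners defect in the prisoner's dilemma, provided that both players' choice probabilities converge. We assume neither stationarity nor convergence. Time variation is known to mislead adaptive experiments (Qin and Russo, 2022), and a standard remedy is to correct the estimates using the choice probabilities (Krishnamurthy, Wu and Syrgkanis, 2018). Our agent makes no such correction.

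## 2 Model

In each period $t=1,2,\dots$, an agent takes an action $a_t\in A$, observes an outcome $y_t\in Y$, and receives $v(y_t)-c(a_t)$. Both sets are finite, and $n\equiv|A|\ge2$. Actions before period 1 are fixed. The history $h^t$ lists all actions and outcomes before period $t$. An *environment* specifies the true distribution of $y_t$ after every $(h^t,a_t)$.

The agent believes that $y_t$ is drawn from $F(\cdot|a_{t-k'})$, where $k'\ge0$ is fixed and the state $F\in\mathcal Y\equiv\Delta(Y)^A$ is unknown. His prior $\pi_0$ has full support on $\mathcal Y$. It may have atoms and may be correlated across actions. His posterior at $h^t$ is $\pi_t$.

Fix $\varepsilon\in(0,1/n)$, $\sigma\in(0,1]$ and $\delta\in[0,1)$, with the convention $0^0=1$. At each history, the agent chooses a distribution $p_t$ over actions, subject to $p_t(a)\ge\varepsilon$ for all $a$. He maximizes his subjective expectation of
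$$\sum_{s\ge t}\delta^{s-t}\Big(v(y_s)-c(a_s)+\sigma\,\mathrm{Ent}(p_s)\Big),\qquad \mathrm{Ent}(p)\equiv-\sum_a p(a)\log p(a).$$
The floor is the perturbation of Selten (1975), and the entropy term generates logit choice (Fudenberg and Levine, 1995). Given values $u\in\mathbb R^A$, the feasible maximizer of $p\cdot u+\sigma\mathrm{Ent}(p)$ is
$$\Phi_a(u)=\max\{\varepsilon,\lambda(u)e^{u_a/\sigma}\},$$
where $\lambda(u)>0$ makes the probabilities sum to one.

The agent credits $y_{t+k'}$ to $a_t$. Define the *credited payoff*
$$R_t\equiv\delta^{k'}v(y_{t+k'})-c(a_t).$$
For $b\in A^{k'}$, let $W(h^t,a,b)$ be the true expectation of $R_t$ when, starting at $h^t$, he takes $a$ and then the fixed sequence $b$. When $k'=0$, this is his expected current payoff from $a$.

**Assumption 1.** *There are an action $0\in A$ and $\gamma>0$ such that $W(h^t,0,b)\ge W(h^t,a,b)+\gamma$ for all $h^t$, $b$ and $a\ne0$.*

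The assumption does not otherwise restrict how $a_t$ affects outcomes in periods other than $t+k'$. It allows capital stocks, time trends and strategic opponents.

**Remark:** Suppose that $y_t$ is drawn from $\sum_j\beta_jF^*(\cdot|a_{t-j})$, where the weights $\beta_j\ge 0$ sum to one. Let $\mu(a)\equiv\sum_yv(y)F^*(y|a)$. Assumption 1 holds whenever
$$\delta^{k'}\beta_{k'}\mu(a)-c(a)\tag{2.1}$$
has a unique maximizer. The truly optimal action instead maximizes $(\sum_j\delta^j\beta_j)\mu(a)-c(a)$. The baseline environment of Li and Pei has $\beta_{k^*}=1$ and $k^*\neq k'$, so (2.1) reduces to $-c(a)$.

## 3 Result

We first reduce the agent's behavior to a rule based on weighted averages. Let $w_t(a)$ be the expectation of $W(h^t,a,b)$ when the entries of $b$ are drawn independently from $p_t$. Under Assumption 1, $w_t(0)\ge w_t(a)+\gamma$ for all $a\neq 0$. For real $t>0$, set $p_a(t)\equiv p_{\lceil t\rceil}(a)$ and $w_a(t)\equiv w_{\lceil t\rceil}(a)$, and define
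$$N_a(t)\equiv\int_0^tp_a(s)\,ds,\qquad u_a(t)\equiv\frac1{N_a(t)}\int_0^tp_a(s)w_a(s)\,ds.\tag{3.1}$$

**Lemma 3.1.** *There are a constant $C$ and a function $\zeta(t)\to0$, neither depending on $\sigma$ or on the environment, and a random time $T_1$ with $\mathbb E[T_1]\le C$, such that for all $t\ge T_1$,*
$$p(t)=\Phi\big(u(t)+e(t)\big),\qquad\|e(t)\|_\infty\le CT_1/t+\zeta(t)/\sigma .$$
*If $\pi_0$ has a density bounded away from zero, then $\zeta(t)=O(t^{-1/3})$.*

Appendix B contains the proof. Dominance in every period does not imply $u_0>u_a$, because the two averages use different weights. An action that was taken mostly in good times looks good. This is Simpson's paradox, and our main result shows that it cannot last.

Let $p^\circ$ assign probability $\varepsilon$ to every $a\ne0$ and the remaining probability to action $0$. Let $T$ be the last period in which $p_t\ne p^\circ$. Set $T=0$ if there is no such period, and $T=\infty$ if there are infinitely many.

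**Theorem 1.** *There is $\bar\sigma>0$, depending only on $n$, $\varepsilon$, $\gamma$ and a bound on payoffs, with the following property. For every $\sigma\le\bar\sigma$, every $k'$ and $\delta$, and every full-support prior, there is $K<\infty$ such that*
$$\mathbb E[T]\le K\quad\text{in every environment that satisfies Assumption 1.}$$
*In particular, almost surely $p_t=p^\circ$ in all but finitely many periods. If the prior has a density bounded away from zero, then $K=O(\sigma^{-6})$ as $\sigma\to0$.*

**Corollary 3.1.** *Suppose that $y_t$ is drawn from $F^*(\cdot|a_{t-k^*})$ with $k^*\ne k'$, and that action $0$ is the unique cheapest action. There is $\bar\sigma>0$ such that for all $\sigma\le\bar\sigma$, every $F^*$ and every full-support prior, almost surely:*

1. *$p_t=p^\circ$ for all large $t$;*
2. *$\pi_t$ converges to the point mass on the state in which every action has the same outcome distribution $\sum_bp^\circ(b)F^*(\cdot|b)$.*

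Both results are proved in Appendix C. If the cheapest action has the worst outcomes and costs are small, then the agent's long-run payoff is close to the lowest possible one. If instead $k'=k^*$, then Theorem 1 and (2.1) show that he locks into the optimal action whenever it is unique.

**Illustrative Example:** Let $A=Y=\{0,1\}$, $v(y)=y$, $k'=0$ and $y_t=a_{t-1}$. Action 1 is an investment with a small cost. Suppose that the agent has been investing with probability $1-\varepsilon$. When he occasionally skips the investment, he almost always sees a success, because he invested in the previous period. So he starts to invest less.

Successes now become rarer. His record contains a period of frequent investment and frequent success, followed by a period with less of both. This correlation favors investing, and one might expect it to reverse the decline.

To see why it does not, compare his current probability of investing with his historical frequency of investing. When the two are equal, both records grow at the same proportional rate. Whatever the outcomes are, the estimated effect of investing then shrinks toward zero, and the current probability falls. Above the floor, the current probability can therefore cross the historical frequency only from above. When $\sigma=0$, the current probability jumps over the historical frequency, and this argument fails.

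With more actions, the same reasoning shows that action $0$ wins every tie for the lead. However, other actions may pass the lead among themselves without ever tying with action $0$. Most of Appendix C is devoted to showing that this cannot go on forever.

## 4 Application: Dynamic Incentive Game

An agent chooses whether to work ($a_t=1$) at cost $c\in(0,1)$ or to shirk ($a_t=0$) at no cost. A principal chooses a bonus $y_t\in\{0,1\}$, and $v(y)=y$. She observes effort with a one-period delay, so her strategy maps $h^t$ to a distribution over bonuses. She knows the agent's prior and cares only about effort. The agent is myopic and believes that $k'=0$.

We also allow $\sigma=0$ in this section. In that case, the agent works with probability $1-\varepsilon$ if he strictly prefers working, and with probability $\varepsilon$ otherwise.

**Theorem 2.**

1. *Let $0<\sigma\le\bar\sigma$. For every full-support prior, there is $K<\infty$ such that $\mathbb E[\sum_{s\le t}a_s]\le\varepsilon t+K$ for every $t$ and every strategy of the principal.*
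2. *Let $\sigma=0$. Fix $\eta\in(0,1/3)$, and let $\varepsilon$ be small enough. For every full-support prior, the principal has a strategy under which $\liminf_t\frac1t\sum_{s\le t}a_s\ge1-2\eta$ with positive probability. For some full-support priors, this probability exceeds $1-\eta$.*

Appendix D contains the proof. When $\sigma=0$, the principal predicts the agent's intended action and pays whenever he intends to work. His misspecified model then fits the data well. With logit noise, she can still compute his choice probabilities exactly, but no use of this knowledge sustains effort.

The failure comes from the misperception. If the agent believed that $k'=1$ and had $\delta>c$, then for small $\sigma$ the scheme $y_t=a_{t-1}$ would lock him into working, again by Theorem 1.

## 5 Discussions

**Other forms of noise:** A weaker form of the trap arises without a floor and with noise of any size. Remove the floor and the entropy term. Suppose instead that the agent privately observes an integrable shock $\xi_t\in\mathbb R^A$, i.i.d. over time, and receives an extra payoff $\sigma\xi_t(a_t)$. Let $p_t$ be the distribution of $a_t$ given $h^t$, and let $n_t(a)$ count the uses of $a$ up to period $t$.

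**Theorem 3.** *Suppose that Assumption 1 holds, where we now allow $\gamma=0$. For every full-support prior and every $\sigma>0$, the following hold almost surely.*

1. *If the shocks are independent standard Gumbel variables, then $\liminf_tn_t(a)/n_t(0)\le e^{-\gamma/\sigma}$ for every $a\neq0$.*
2. *Let $A=\{0,1\}$, and let $\xi(1)-\xi(0)$ have a continuous positive density on $\mathbb R$. Write $S(x)\equiv\Pr[\xi(1)-\xi(0)>x]$. Suppose that the intended action is reversed with probability $\varepsilon\in[0,1/2)$. Then $\liminf_tn_t(1)/t\le\varepsilon+S(\gamma/\sigma)$. If $\varepsilon,\gamma>0$ and $\sigma$ is small enough, then also $\limsup_tp_t(1)\le\varepsilon+S(\gamma/(2\sigma))$.*

Appendix E contains the proof. The case $\gamma=0$ covers the baseline environment of Li and Pei with no costs at all. There, under Gumbel shocks of any size, the optimal action has lower asymptotic frequency at most $1/2$ in every state.

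**Repeated games:** Let $k'=0$, and let $y_t$ be the agent's payoff in a finite simultaneous-move game in which he has a strictly dominant action. Assumption 1 then holds for all repeated-game strategies of the other players, so he locks into that action against all of them.

**Limitations:** With three or more actions, we prove lock-in only for the rule $\Phi$, and we do not know whether it holds for other shock distributions. We fix $\varepsilon$ before choosing $\sigma$, and our bound $K$ deteriorates quickly as $\varepsilon\to0$. We also do not treat an agent who is uncertain about the lag.

## A Tools

In all appendices, we scale payoffs down and add a constant to $c(\cdot)$ so that $R_t\in[0,1]$. We scale $\sigma$ and $\gamma$ by the same factor, which leaves behavior unchanged. Then $\gamma\le1$ and $u_a,w_a\in[0,1]$. We write $\|\cdot\|$ for the supremum norm and set
$$\kappa\equiv\sigma\log(1/\varepsilon).$$
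Statements about derivatives of Lipschitz functions hold almost everywhere.

**Lemma A.1 (Azuma–Hoeffding).** *If $Z_1,\dots,Z_t$ are martingale differences with $|Z_s|\le1$, then $\Pr[|\sum_sZ_s|\ge x]\le2e^{-x^2/(2t)}$.*

**Lemma A.2 (Kamke; see Smith, 1995, Chapter 3).** *Let $V:\mathbb R^m\to\mathbb R^m$ be Lipschitz, with $V_i$ nondecreasing in $x_j$ for all $j\ne i$. The flow $\psi_r$ of $\dot x=V(x)$ preserves the coordinatewise order for every $r\ge0$.*

**Lemma A.3.**

1. *$\lambda$ is nonincreasing in every coordinate. Hence $\Phi_a$ is nonincreasing in $u_b$ for $b\ne a$.*
2. *$|\log\Phi_a(u+e)-\log\Phi_a(u)|\le2\|e\|/\sigma$.*
3. *If $\lambda(u)e^{u_a/\sigma}\ge\varepsilon$, then $u_a\ge\max_bu_b-\kappa$.*

*Proof.* The sum $\sum_a\max\{\varepsilon,\lambda e^{u_a/\sigma}\}$ is nondecreasing in $u$. It is strictly increasing in $\lambda$ wherever it exceeds $n\varepsilon$. This gives part 1. Adding $x$ to all coordinates multiplies $\lambda$ by $e^{-x/\sigma}$, so part 1 implies part 2. Part 3 follows from $\lambda e^{u_b/\sigma}\le1$. ∎

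## B Proof of Lemma 3.1

Let $U_F(a)\equiv\delta^{k'}\sum_yv(y)F(y|a)-c(a)$. Let $\hat F_t(\cdot|a)$ be the empirical distribution of the outcomes credited to $a$ at $h^t$, and let $\hat u_t\equiv U_{\hat F_t}$. Call $h^t$ *balanced* if every action has been credited with at least $\varepsilon t/4$ outcomes. The first claim is a form of the uniform consistency result of Diaconis and Freedman (1990).

**Claim B.1.** *There is a nonincreasing function $\zeta_0(t)\to0$, with $\zeta_0(t)\ge t^{-1/3}$, such that at every balanced history*
$$\mathbb E_{\pi_t}\Big[\max_a\|F(\cdot|a)-\hat F_t(\cdot|a)\|_1\Big]\le\zeta_0(t).$$
*If $\pi_0$ has a density bounded away from zero, then $\zeta_0(t)=O(t^{-1/3})$.*

*Proof.* Fix $r\in(0,1/2]$. The set $(1-r)\hat F_t+r\mathcal Y$ contains a ball in $\mathcal Y$ whose radius depends only on $r$. By compactness and full support, its prior probability is at least some $\underline\pi(r)>0$, whatever $\hat F_t$ is. On this set, the likelihood relative to that of $\hat F_t$ is at least $(1-r)^t\ge e^{-2rt}$.

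If $\|F(\cdot|a)-\hat F_t(\cdot|a)\|_1\ge\eta$ for some $a$, then Pinsker's inequality bounds the relative likelihood of $F$ by $e^{-\varepsilon t\eta^2/8}$. The expectation is therefore at most
$$\eta+2e^{2rt-\varepsilon t\eta^2/8}/\underline\pi(r).$$
Taking $r=\varepsilon\eta^2/32$ for arbitrarily small $\eta$ proves the first statement. With a density bounded below, we can take $\underline\pi(r)$ proportional to $r^{n(|Y|-1)}$. Then set $r=1/t$ and $\eta=t^{-1/3}$. ∎

**Claim B.2.** *At every balanced history, $p_t=\Phi(\hat u_t+e)$ for some $e$ with $\|e\|\le2\zeta_0(t)/(1-\delta)$.*

*Proof.* Up to a term that the agent believes he cannot affect, his objective is the expectation of
$$\sum_{s\ge t}\delta^{s-t}\big(p_s\cdot U_F+\sigma\mathrm{Ent}(p_s)\big).$$
Let $V(h^t)$ be its maximal value. With expectations taken under his belief, the Bellman equation gives
$$p_t=\Phi\Big(\big(\mathbb E_{\pi_t}[U_F(a)]+\delta\,\mathbb E[V(h^{t+1})\mid h^t,a]\big)_{a\in A}\Big).\tag{B.1}$$
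Let $\Gamma(u)$ be the maximum of $p\cdot u+\sigma\mathrm{Ent}(p)$ over feasible $p$. This function is 1-Lipschitz. The agent can ignore all new information, and he cannot do better than by learning $F$. Hence, for every $a$,
$$\Gamma(\mathbb E_{\pi_t}[U_F])\le(1-\delta)\,\mathbb E[V(h^{t+1})\mid h^t,a]\le\mathbb E_{\pi_t}[\Gamma(U_F)].$$
By Claim B.1, the two bounds differ by at most $2\zeta_0(t)$, and $\|\mathbb E_{\pi_t}[U_F]-\hat u_t\|\le\zeta_0(t)$. The claim follows because adding a constant to all coordinates does not change $\Phi$. ∎

We now prove the lemma. Expectations are under the true distribution, and $C$ denotes constants that depend on neither $\sigma$ nor the environment. For each $a$, consider
$$\sum_{s\le t}\big(\mathbf 1\{a_s=a\}-p_s(a)\big)\quad\text{and}\quad\sum_{s\le t}\big(\mathbf 1\{a_s=a\}R_s-p_s(a)\mathbb E[R_s\mid h^s,a_s=a]\big).$$
The first sum is a martingale. The second splits into $k'+1$ martingales according to the residue of $s$ modulo $k'+1$.

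Fix a large constant $t_*$. Let $T_1$ be the first integer above $t_*$ from which all these sums stay below $t^{2/3}$ in absolute value. Lemma A.1 and a union bound give $\mathbb E[T_1]\le C$.

For $s\ge T_1$, every action has at least $\varepsilon s/2$ credited outcomes. So $h^s$ and all its continuations of length $j\le k'$ are balanced, and $\|\hat u_{s+j}-\hat u_s\|\le C/s$. Claim B.2 and Lemma A.3 give $\|p_{s+j}-p_s\|_1\le C\zeta_0(s)/\sigma$ on all these continuations. Coupling the next $k'$ actions with independent draws from $p_s$ yields
$$\big|\mathbb E[R_s\mid h^s,a_s=a]-w_s(a)\big|\le C\zeta_0(s)/\sigma .$$
For $s<T_1$, the left side is at most one.

Up to a bounded number of boundary terms, $\hat u_t(a)$ is the average of $R_s$ over the periods $s\le t$ with $a_s=a$. Since $N_a(t)\ge\varepsilon t$, every integer $t\ge T_1$ satisfies
$$\|\hat u_t-u(t)\|\le C\Big(t^{-1/3}+\frac{T_1}t+\frac1{\sigma t}\sum_{s\le t}\zeta_0(s)\Big).$$
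Within a period, $u$ moves by at most $C/t$. Combining these bounds with Claim B.2 proves the lemma, with $\zeta(t)$ a constant multiple of $t^{-1}\sum_{s\le t}\zeta_0(s)$. ∎

## C Proof of Theorem 1

The core of the proof is deterministic.

**Proposition C.** *Given $n$, $\varepsilon$ and $\gamma$, there are $\theta,\bar\sigma>0$ and $L<\infty$ with the following property. Let $p(t)\in\Delta(A)$ and $w(t)\in[0,1]^A$ be step functions with $p_a\ge\varepsilon$ for all $a$, and $w_0\ge w_a+\gamma$ for all $a\ne0$. Define $N$ and $u$ by (3.1). Suppose that $\sigma\le\bar\sigma$ and that, for some $t_0>0$,*
$$p(t)=\Phi(u(t)+e(t))\quad\text{with}\quad\|e(t)\|\le\theta\sigma/4\quad\text{for all }t\ge t_0 .$$
*Then $p(t)=p^\circ$ for all $t\ge Lt_0$.*

We first fix the constants. Let
$$\alpha\equiv\frac{\varepsilon\gamma}{100},\quad C_0\equiv\log\frac5{\varepsilon\gamma},\quad C_1\equiv\frac{8C_0}{\varepsilon\gamma},\quad\beta\equiv\frac{\varepsilon\gamma}8,\quad\Lambda\equiv\frac{128}{\gamma^2},\quad\theta\equiv\min\Big\{\frac\gamma{100},\frac{\beta\varepsilon}{8n\log\Lambda}\Big\}.$$
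Choose $\bar\sigma$ so that every $\sigma\le\bar\sigma$ satisfies $\sigma\le\gamma/100$, $\kappa<\varepsilon^2\gamma\alpha/8$ and $C_1\sigma\le\alpha/2$. All times below are at least $t_0$.

Write $\hat p\equiv\Phi(u(t))$ and $\lambda\equiv\lambda(u(t))$. Lemma A.3 gives $|p_a/\hat p_a-1|\le\theta$. We also have $\sum_aN_a=t$, $N_a\ge\varepsilon t$ and $\dot u_a=p_a(w_a-u_a)/N_a$. Define
$$X_a\equiv N_ae^{-u_a/\sigma},\qquad g_a\equiv\frac{p_a}{\hat p_a}(w_a-u_a-\sigma).$$
Then $|g_a-(w_a-u_a)|\le3\gamma/100$ and $|g_a|\le2$. Differentiating $X_a$ gives
$$\sigma\dot X_a=-\max\{\lambda,\varepsilon e^{-u_a/\sigma}\}\,g_a=-\frac{\hat p_a}{N_a}X_ag_a.\tag{C.1}$$

### C.1 Action 0 never loses the lead

A *leader* is an action $\ell$ that minimizes $X_a$. Let $Q\equiv\lambda/X_\ell$, and note that $\hat p_a/N_a=\max\{\varepsilon/N_a,\lambda/X_a\}$.

If $Q<1/t$, then $\hat p_a\le N_a/t$ for all $a$, with strict inequality whenever $N_a>\varepsilon t$. Some action has $N_a>\varepsilon t$, and both sides sum to one, so this is impossible. Hence
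$$\frac1t\le Q=\frac{\hat p_\ell}{N_\ell}=\max_a\frac{\hat p_a}{N_a}\le\frac1{\varepsilon t},\qquad\lambda e^{u_\ell/\sigma}\ge\varepsilon.\tag{C.2}$$
By Lemma A.3, $u_\ell\ge u_0-\kappa$. Dominance then gives
$$g_0-g_\ell\ge3\gamma/4\quad\text{for every leader }\ell\ne0.\tag{C.3}$$

Let $\rho\equiv\log(X_0/X_\ell)\ge0$.

**Claim C.1.** *If $\rho(t)\le\gamma/4$, then action $0$ is a leader at all times after $2t$.*

*Proof.* We have $Qe^{-\rho}\le\hat p_0/N_0\le Q$. When $\rho>0$, (C.1) and (C.3) give
$$\sigma\dot\rho=-Q(g_0-g_\ell)+(Q-\hat p_0/N_0)g_0\le Q(2\rho-3\gamma/4).$$
So $\rho$ decreases whenever $0<\rho<3\gamma/8$, and $\dot\rho\le-\gamma/(4\sigma t)$ whenever $0<\rho\le\gamma/4$. It reaches zero by time $e^\sigma t\le 2t$ and stays there. ∎

### C.2 Spells at the floor

Define
$$f\equiv\varepsilon e^{-u_0/\sigma}-\lambda .$$
A *spell* is an interval on which $f\ge0$. During a spell, $\hat p_0=\varepsilon$.

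**Claim C.2.** *Let $[t_1,t_2]$ be a spell, and let $z\in[-1,u_0(t_2)]$. Let $G\ge0$ be a Lipschitz function on the spell with $\dot G\ge w_a-z+\gamma/4$ for all $a\ne0$. Then*
$$\varepsilon t_2\big(u_0(t_2)-z\big)-G(t_2)\le\max\Big\{\kappa t_2,\ t_1\big(\max_au_a(t_1)-z\big)^+-\frac{\varepsilon\gamma}8(t_2-t_1)\Big\}.$$

*Proof.* Let
$$E_a\equiv N_a(u_a-z)-\varepsilon G,\qquad\Psi\equiv\sum_{a\ne0}E_a^+-(1-n\varepsilon)G.$$
For $a\neq0$,
$$\dot E_a=p_a(w_a-z)-\varepsilon\dot G\le(\hat p_a-\varepsilon)\dot G-\hat p_a\gamma/8 .$$

Suppose that $\Psi(t)>\kappa t$. Then $P\equiv\{a\ne0:E_a>0\}$ is nonempty. With $x\equiv1-(n-|P|)\varepsilon\in(0,1]$, we have
$$\sum_{a\in P}N_a(u_a-z)>\kappa t+xG\quad\text{and}\quad\sum_{a\in P}N_a\le xt .$$
Hence $\max_au_a-z>\kappa+G/t$. By Lemma A.3, every action with $\hat p_a>\varepsilon$ satisfies $u_a-z>G/t\ge\varepsilon G/N_a$. Such an action is not $0$, so it belongs to $P$. Therefore $\sum_{a\in P}(\hat p_a-\varepsilon)=1-n\varepsilon$, which gives $\dot\Psi\le-\varepsilon\gamma/8$.

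It follows that
$$\Psi(t_2)\le\max\{\kappa t_2,\ \Psi(t_1)-\varepsilon\gamma(t_2-t_1)/8\}.$$
Clearly $\Psi(t_1)\le t_1(\max_au_a(t_1)-z)^+$. An action that maximizes $u_a(t_2)$ has $\hat p_a\ge1/n>\varepsilon$, so it is not $0$. Keeping only its term in the sum gives $\Psi(t_2)\ge\varepsilon t_2(u_0(t_2)-z)-G(t_2)$. ∎

**Claim C.3.** *There is $L_1$, depending only on $\varepsilon$ and $\gamma$, such that every spell $[t_1,t_2]$ has $t_2/t_1<L_1$.*

*Proof.* Let $L_0\equiv1+16/(\varepsilon\gamma)$ and $\eta\equiv\varepsilon^2\gamma/4$. Consider a spell $[t/L_0,t]$, and let $m$ be the minimum of $u_0$ on it. We show that $m<u_0(t)-\eta$.

Take $z=m-\gamma/2$ and $G=N_0(u_0-m)/\varepsilon$. Then $G\ge0$ and $\dot G\ge w_0-m-\theta$, so Claim C.2 applies. By the choice of $L_0$, its right side equals $\kappa t$. If $m\ge u_0(t)-\eta$, then its left side is at least $\varepsilon\gamma t/2-\eta t/\varepsilon=\varepsilon\gamma t/4>\kappa t$, a contradiction.

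If $t_2/t_1\ge L_0^j$, then we can apply this observation $j$ times, moving backward from $t_2$, and find a time at which $u_0<1-j\eta$. Since $u_0\ge0$, we can take $L_1=L_0^{\lceil1/\eta\rceil}$. ∎

Call a spell $[t_1,t_2]$ *complete* if $f(t_1)=f(t_2)=0$. For a complete spell, let $m\equiv u_0(t_1)$ and
$$G(t)\equiv\frac{N_0(t)(u_0(t)-m)}\varepsilon-\frac\gamma4(t-t_1).\tag{C.4}$$
This function is piecewise linear. It satisfies $G(t_1)=0$ and $|\dot G-(w_0-m-\gamma/4)|\le\theta$.

**Claim C.4.** *On a complete spell, $G>0$ on $(t_1,t_2]$. If in addition $t_2\le(1+\alpha)t_1$, then $g_0\ge\dot G+\gamma/8$ on the spell, and $\int_{t_1}^{t_2}f\dot G\,dt\ge0$.*

*Proof.* **Step 1: Freezing the weights.** Let $I\equiv[t_1,\min\{t_2,(1+\alpha)t_1\}]$. On $I$, both $|u_a-u_a(t_1)|$ and $1-N_a(t_1)/N_a$ are at most $\alpha/\varepsilon=\gamma/100$. So $N_a(t_1)\dot u_a/\hat p_a$ and $g_a$ are both within $4\gamma/100$ of $w_a-u_a(t_1)$.

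Let $B\equiv\{a\ne0:u_a(t_1)\ge m-\gamma/4\}$. On $I$, dominance gives
$$N_a(t_1)\dot u_a\le\hat p_a\dot G\ \ \text{for }a\in B,\qquad N_0(t_1)\dot u_0\ge\varepsilon(\dot G+\gamma/8),\qquad g_0\ge\dot G+\gamma/8.\tag{C.5}$$

Every action $a\neq0$ outside $B$ has $u_a<u_0-\kappa$ on $I$. So all actions outside $B$ have $\hat p_a=\varepsilon$, and $B$ is nonempty. Define $\Phi^B$ and $\lambda^B$ in the same way as $\Phi$ and $\lambda$, but on the set $B$ and with total mass $1-(n-|B|)\varepsilon$. On $I$, we have $\lambda=\lambda^B(u_B)$, and $\hat p_a=\Phi^B_a(u_B)$ for $a\in B$. Lemma A.3 holds for these functions with the same proof.

**Step 2: A comparison flow.** Let $\psi_r$, $r\in\mathbb R$, be the flow on $\mathbb R^B$ of
$$dx_a/dr=-\Phi^B_a(x)/N_a(t_1).$$
By Lemmas A.2 and A.3, it preserves order for $r\ge0$.

Let $P\equiv\{a\in B:\Phi^B_a>\varepsilon\}$. Differentiate the constant sum $\sum_a\Phi^B_a$ along the flow and apply the Cauchy–Schwarz inequality. This gives
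$$\sigma\frac{d\log\lambda^B}{dr}=\frac{\sum_P(\Phi^B_a)^2/N_a(t_1)}{\sum_P\Phi^B_a}\ge\frac{\sum_P\Phi^B_a}{\sum_PN_a(t_1)}\ge\frac1{t_1}.\tag{C.6}$$
The last step uses $\sum_P\Phi^B_a=1-(n-|P|)\varepsilon\ge\sum_PN_a(t_1)/t_1$.

Now take $t'<t''$ in $I$ such that $G\ge G(t'')$ on $[t',t'']$. On this interval, define the Lipschitz function
$$Z(t)\equiv\psi_{G(t)-G(t'')}(u_B(t)).$$
By (C.5), for almost every $t$ and as $s\downarrow0$,
$$u_B(t+s)\le\psi_{G(t)-G(t+s)}(u_B(t))+o(s).$$
Applying the order-preserving Lipschitz map $\psi_{G(t+s)-G(t'')}$ gives $Z(t+s)\le Z(t)+o(s)$. So $Z$ is nonincreasing.

With $r\equiv G(t')-G(t'')\ge0$, we conclude that $u_B(t'')\le\psi_r(u_B(t'))$. Combine this with (C.6) and the monotonicity of $\lambda^B$. Also integrate the bound on $\dot u_0$ in (C.5), using $N_0(t_1)\ge\varepsilon t_1$. Together these give
$$\sigma\log\frac{\lambda(t'')}{\lambda(t')}\ \ge\ \frac r{t_1}\ >\ u_0(t')-u_0(t'').\tag{C.7}$$

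**Step 3: Positivity of $G$.** Suppose that $G(t)\le0$ for some $t\in I$ with $t>t_1$. Then $G$ attains its minimum over $[t_1,t]$ at some $t''>t_1$. Apply (C.7) with $t'=t_1$. Since $\lambda e^{u_0/\sigma}=\varepsilon$ at $t_1$, we get $\lambda e^{u_0/\sigma}>\varepsilon$ at $t''$. This contradicts $f(t'')\ge0$.

Next, suppose that $G$ first returns to zero at some $t\in((1+\alpha)t_1,t_2]$. By (C.4), $u_0(t)-m\ge\varepsilon\gamma\alpha/8$. Since $f(t_1)=0$, Lemma A.3 gives $\max_au_a(t_1)-m\le\kappa$. Claim C.2, applied on $[t_1,t]$ with $z=m$, yields $\varepsilon^2\gamma\alpha/8\le\kappa$. This contradicts the choice of $\bar\sigma$.

**Step 4: The integral.** Suppose that $I$ is the whole spell. Changing variables on each linear piece of $G$ gives
$$\int_{t_1}^{t_2}f\dot G\,dt=\int_0^\infty\sum_{t:\,G(t)=x}f(t)\operatorname{sign}\dot G(t)\,dx .$$
For all but finitely many levels $x$, the crossings of $x$ alternate in direction, and the first one is upward. Pair each downward crossing $t''$ with the preceding upward crossing $t'$. By (C.7) with $r=0$, we have $f(t'')<f(t')$. An unpaired upward crossing contributes $f\ge0$. So the integrand is nonnegative. ∎

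### C.3 Action 0 takes the lead

**Claim C.5.** *There is $L_2$, depending only on $\varepsilon$ and $\gamma$, such that action $0$ is a leader at all times after $L_2t_0$.*

*Proof.* Suppose that $\rho>\gamma/4$ on $J\equiv[t_0,\bar t\,]$. By Claim C.1, it suffices to bound $\bar t/t_0$. On $J$, define
$$D\equiv X_0-X_\ell,\qquad M\equiv-\sigma\log(D/t).$$
Since $\gamma X_0/5\le D\le X_0$, we have
$$u_0\le M\le u_0+C_0\sigma\le2.\tag{C.8}$$
By (C.1)–(C.3),
$$\sigma\dot D=-(\lambda+f^+)g_0+\lambda g_\ell\le-f^+g_0-3\gamma\lambda/4.\tag{C.9}$$
We bound the growth of the potential $M$ in three cases.

*Times with $f\le0$.* Here $\lambda\ge\varepsilon X_0/N_0\ge\varepsilon D/t$. So $\dot M\ge3\varepsilon\gamma/(4t)$.

*Complete spells in $J$ with $1-t_1/t_2\ge C_1\sigma$.* Since $G(t_2)>0$, we have $u_0(t_2)-u_0(t_1)\ge\varepsilon\gamma(1-t_1/t_2)/4$. By (C.8) and Claim C.3,
$$M(t_2)-M(t_1)\ge\frac{\varepsilon\gamma}8\Big(1-\frac{t_1}{t_2}\Big)\ge\frac{\varepsilon\gamma}{8L_1}\log\frac{t_2}{t_1}.$$

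*Complete spells in $J$ with $1-t_1/t_2<C_1\sigma$.* Here $t_2\le(1+\alpha)t_1$ and $\log(t_2/t_1)\le2C_1\sigma$. Since $\dot u_0\le2/t$ during a spell, we have $X_0(t)\ge e^{-4C_1}D(t_1)$ throughout. Using $f+\lambda=\varepsilon X_0/N_0$, Claim C.4 and (C.9) give
$$\sigma\dot D\le-f\dot G-\frac\gamma8(f+\lambda)\le-f\dot G-\frac{\varepsilon\gamma e^{-4C_1}}{8t}D(t_1).$$
Integrating and using $\int f\dot G\,dt\ge0$, we obtain
$$M(t_2)-M(t_1)\ge\sigma\Big(1-\frac{D(t_2)}{D(t_1)}\Big)\ge\frac{\varepsilon\gamma e^{-4C_1}}8\log\frac{t_2}{t_1}.$$

Let $c_1>0$ be the smallest of the three rates. It depends only on $\varepsilon$ and $\gamma$. If $f>0$ on all of $J$, then $\bar t/t_0<L_1$. Otherwise, let $t'$ and $t''$ be the first and last times in $J$ with $f\le0$. Claim C.3 bounds both $t'/t_0$ and $\bar t/t''$ by $L_1$.

Within $[t',t'']$, the set $\{f>0\}$ is a countable disjoint union of interiors of complete spells. Since $M$ is Lipschitz on $J$, we can add up the three cases. This gives
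$$2\ge M(t'')-M(t')\ge c_1\log(t''/t').$$
Hence $\bar t/t_0\le L_1^2e^{2/c_1}$. ∎

### C.4 Lock-in

Let $\chi(t)\equiv p^\circ_0-N_0(t)/t\ge0$, and let $\bar w_a(t)$ be the unweighted average of $w_a$ over $[0,t]$. We have
$$N_a(t)\big(u_a(t)-\bar w_a(t)\big)=\int_0^t(p_a(s)-p^\circ_a)(w_a(s)-\bar w_a(t))\,ds .$$
Since all probabilities are at least $\varepsilon$, we have $\int_0^t|p_a-p_a^\circ|\,ds\le t\chi(t)$. So $|u_a-\bar w_a|\le\chi/\varepsilon$, and therefore
$$u_0-u_a\ge\gamma-2\chi/\varepsilon\quad\text{for all }a\ne0.\tag{C.10}$$
By Lemma A.3, $p=p^\circ$ whenever $u_0-u_a\ge\gamma/2$ for all $a\neq0$. While $p=p^\circ$, the product $t\chi(t)$ is constant. Hence, once $\chi<\varepsilon\gamma/4$, we have $p=p^\circ$ forever. It remains to find such a time.

Let $q_a\equiv p_a/N_a$ and $\omega\equiv\sum_{a\ne0}|q_0-q_a|$. After time $L_2t_0$, (C.2) gives $q_0\ge1/(2t)$ and $q_a-q_0\le2\theta/(\varepsilon t)$. Therefore
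$$\omega\le\frac d{dt}\sum_{a\ne0}\log\frac{N_0}{N_a}+\frac{4n\theta}{\varepsilon t}.$$
Consider $j\equiv\lceil4n\log(1/\varepsilon)/\beta\rceil$ consecutive windows of the form $[t/\Lambda,t]$, starting at $L_2t_0$. The integral of $\omega$ over their union is at most
$$2n\log(1/\varepsilon)+\frac{4n\theta j\log\Lambda}\varepsilon\le j\beta.$$
So on one of these windows, say $[\tau/\Lambda,\tau]$, the integral is at most $\beta$.

For $a\ne0$, the difference $d\equiv u_0-u_a$ satisfies
$$\dot d=q_0(w_0-w_a-d)+(q_0-q_a)(w_a-u_a)\ge q_0(\gamma-d)-|q_0-q_a|.\tag{C.11}$$
On the chosen window, this gives $(\gamma-d(t))^+\le2\sqrt{\tau/(\Lambda t)}+\beta$. For $t\in[\tau/2,\tau]$, the right side is less than $\gamma/2$. So $p=p^\circ$ on $[\tau/2,\tau]$, and $\chi$ is nonincreasing there.

Since $1/t$ is a weighted average of the $q_a$, on this interval we have $\chi=N_0(q_0-1/t)\le t\omega$. Dividing by $t$ and integrating gives $\chi(\tau)\log2\le\beta$. Thus $\chi(\tau)<\varepsilon\gamma/4$. This proves Proposition C with $L=L_2\Lambda^j$. ∎

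*Proof of Theorem 1.* Choose $t(\sigma)$ so that $\zeta(t)\le\theta\sigma^2/8$ for all $t\ge t(\sigma)$. By Lemma 3.1, Proposition C applies on almost every path with
$$t_0=\max\{T_1,\ 8CT_1/(\theta\sigma),\ t(\sigma)\}.$$
Hence $\mathbb E[T]\le L\,\mathbb E[t_0]$, which is bounded uniformly over environments. With a density bounded away from zero, $t(\sigma)=O(\sigma^{-6})$. ∎

*Proof of Corollary 3.1.* Part 1 follows from Theorem 1 and (2.1). For part 2, fix $t$. On the event $\{T<t\}$, play coincides with play under the strategy that switches to $p^\circ$ in period $t$. Under that strategy, the pairs $(a_s,y_{s+k'})$ eventually form a stationary, finitely dependent sequence. The two entries of each pair are independent, because $k^*\ne k'$. By the strong law of large numbers, $\hat F_s(\cdot|a)\to\sum_bp^\circ(b)F^*(\cdot|b)$ for every $a$. Now apply Claim B.1 and take the union over $t$. ∎

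## D Proof of Theorem 2

We use the payoff units of Section 4. Each strategy of the principal defines an environment in which $y_t$ does not depend on $a_t$ given $h^t$. So Assumption 1 holds with $\gamma=c$. Part 1 follows from Theorem 1, because $\sum_s(p_s(1)-\varepsilon)\le T$.

For part 2, take $\varepsilon\le\eta/3$ with $4\varepsilon/(\eta-2\varepsilon)<(1-c)/2$, and let $j$ be large. In the first $2j$ periods, the principal pays the bonus exactly in the odd periods. With probability at least $\varepsilon^{2j}$, the agent works exactly in those periods. Condition on this event.

After period $2j$, she pays if and only if the agent strictly prefers working. The events $\{a_t\ne y_t\}$, $t>2j$, are then independent, and each has probability $\varepsilon$. By Lemma A.1 and a union bound, with probability above $1-\eta$ the number of mismatches up to $t$ is at most $2\varepsilon t$ for every $t$. Consider this event.

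Let $z_t$ count the periods up to $t$ with no bonus. Suppose that $t\ge2j$ and $\eta\le z_t/t\le2/3$. Each action has then been taken at least $(\eta-2\varepsilon)t$ times. The empirical bonus frequencies under working and shirking are within $2\varepsilon/(\eta-2\varepsilon)$ of $1$ and $0$, respectively. Since $j$ is large, Claim B.1 implies that the agent strictly prefers working in period $t+1$. So $z_{t+1}=z_t$.

Starting from $z_{2j}=j$, induction gives $z_t\le\max\{j,\eta t+1\}$ for all $t\ge2j$. The lower asymptotic frequency of work is therefore at least $1-\eta-2\varepsilon\ge1-2\eta$.

Finally, the posterior after the first $2j$ periods has full support. Using it as the prior, and omitting those periods, proves the last statement. ∎

## E Proof of Theorem 3

Let $\Phi$ now be the choice rule generated by the shocks and trembles, and let $\Gamma(u)$ be the expected payoff under this rule. The function $\Gamma$ is 1-Lipschitz. The rule $\Phi$ is positive, continuously differentiable, and invariant to adding a constant to all coordinates.

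Equation (B.1) still holds, and the coordinates of its argument differ by at most $1/(1-\delta)$. So all choice probabilities exceed some $\varepsilon'>0$. Appendix B applies with $\varepsilon'$ in place of $\varepsilon$, and with constants that may depend on $\sigma$. Almost surely, $p(t)=\Phi(u(t)+o(1))$ and $n_t(a)=N_a(t)+o(t)$.

Fix $a\ne0$. Let $x\equiv u_a-u_0$ and $z\equiv\log(N_a/N_0)$, and note that both are bounded. In both parts of the theorem, $\log(\Phi_a/\Phi_0)=\varphi(x)$ for a function $\varphi$ with a continuous positive derivative. We show that
$$\liminf_tz(t)\le\varphi(-\gamma).\tag{E.1}$$

Suppose instead that $z\ge\varphi(-\gamma+2\eta)$ at all large times, for some $\eta>0$. Let $\rho\equiv\varphi(x)-z$, and recall that $q_b=p_b/N_b$. Then $q_a/q_0=e^{\rho+o(1)}$ and $\dot z=q_a-q_0$. Inequality (C.11) does not depend on the choice rule, and it gives
$$\dot\rho\le q_0\Big(-\varphi'(x)(\gamma+x)+(\varphi'(x)+1)\big|e^{\rho+o(1)}-1\big|\Big).$$
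Take $\rho_0>0$ small. At large times with $|\rho|\le\rho_0$, we have $\gamma+x\ge\eta$, and hence $\dot\rho\le-c_2/t$ for some $c_2>0$.

So $\rho$ cannot stay in $[-\rho_0,\rho_0]$, and it can cross this band only downward. Eventually, either $\rho\ge\rho_0$ forever or $\rho\le-\rho_0$ forever. In both cases, $t\dot z$ eventually has constant sign and is bounded away from zero. Then $z$ is unbounded, a contradiction.

With Gumbel shocks, $\varphi(x)=x/\sigma$, so (E.1) is part 1. With two actions, $\Phi_1=\varepsilon+(1-2\varepsilon)S(-x/\sigma)$, so (E.1) gives the first bound in part 2.

For the second bound, take $\sigma$ so small that $S(\gamma/(2\sigma))<\varepsilon\gamma/4$. By the first bound, $\chi=N_1/t-\varepsilon$ is below $\varepsilon\gamma/4$ at arbitrarily late times. Inequality (C.10) uses only dominance and the bounds $p_a\ge\varepsilon$. Whenever $\chi\le\varepsilon\gamma/4$, it gives
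$$p_1-\varepsilon\le S(\gamma/(2\sigma))+o(1).$$
Since $t\dot\chi=p_1-\varepsilon-\chi$, the function $\chi$ cannot cross $\varepsilon\gamma/4$ from below at large times. The displayed bound therefore holds at all large times. ∎
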